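# Agnostic Transfer Learning for Every Bounded Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Which guarantees can a learner extract from prior knowledge when the loss function has arbitrary structure? Yu and Avestimehr answered this question for unstructured losses and left the structured case open. We answer it for every bounded loss, for guarantees that must hold on any pool of candidate hypotheses. Up to a universal constant factor and an additive term of order $\log(1/\delta)/n$, a hypothesis-dependent error bound is achievable if and only if it satisfies a local Rademacher inequality. Consequently, every such learner is dominated by empirical risk minimization regularized with the learner's own error bound. No convexity, symmetry or margin condition is assumed. Without the requirement on pools, we show that the achievable region can have an arbitrary shape. Even then, one algorithm matches the minimax error of every prefix of any ranking, with an optimal $\log\log n$ overhead in sample size.

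## 1 Introduction

Prior knowledge is useful because it lets a learner favor some hypotheses over others. Its value can be recorded by a *learning error function*, which assigns to each hypothesis $h$ the amount $\epsilon_h$ by which the learner may fall short of $h$. Helpful knowledge makes $\epsilon_h$ small at a good hypothesis. Protection against misleading knowledge requires that $\epsilon_h$ be not too large elsewhere.

Yu and Avestimehr [23] called this viewpoint agnostic transfer learning, and asked which error functions are achievable from $n$ samples with probability $1-\delta$. When nothing is known about the loss, their answer is that the learner ranks the hypotheses and pays about $\sqrt{\log(k/\delta)/n}$ at rank $k$. In particular, every algorithm is dominated by a regularized form of empirical risk minimization (ERM). They left open the corresponding question for structured losses, and gave a two-hypothesis example in which their universal optimality theorem fails.

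A general answer faces two obstacles. First, there are problems that are easy to learn although ERM fails on them [19]. Second, the usual lower bounds flip labels or add noise, and an arbitrary loss allows neither operation.

We show that one requirement on the guarantee leads to a characterization for all bounded losses: it should remain achievable when some hypotheses are unavailable. The learner is told which ones remain, and may use a different algorithm in each case.

**Theorem (Informal).** *For any loss with values in $[0,1]$, the following statements about an error function $\epsilon$ are equivalent, up to a universal constant factor and an additive $O(\log(1/\delta)/n)$.*

1. *On every pool of candidates, some algorithm achieves $\epsilon$.*
2. *On every pool of candidates, ERM with regularizer $\epsilon$ achieves $\epsilon$.*
3. *The function $\epsilon$ satisfies the local Rademacher inequality (2).*

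The implication from 3 to 2 is a version of the standard method for proving oracle inequalities. Our main contribution is the implication from 1 to 3. It shows that this method proves every distribution-free guarantee that can be achieved on all pools.

**Practical application.** Consider a device that assigns priorities to the models in a library, and later has to select among whichever models it is offered. However elaborate its transfer procedure is, the guarantee of that procedure can be stored as one number per model. Adding a fixed multiple of this number to the empirical risk recovers the guarantee within a constant factor.

Section 2 discusses related results, and Section 3 sets up the problem. The theorems are stated in Section 4, and the characterization is proved in Sections 5 and 6. Section 7 explains why a condition on pools is needed.

## 2 Prior works

The closest work is [23], which treats the class of all bounded losses. For binary classification, the qualitative counterpart is nonuniform learnability [5]. Model selection under explicit relations between source and target is studied in [12]. In online learning, Cover [10] characterized the achievable bounds for binary prediction, and Koolen [14] studied the Pareto frontier for experts. Foster, Rakhlin and Sridharan [11] gave general sufficient conditions through offset sequential complexities.

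Upper bounds for regularized ERM through global, local and offset Rademacher averages are well developed [2, 3, 4, 13, 17]. Theorem 1 belongs to this line of work, and its proof uses the classical ghost sample [21].

Known converses restrict either the algorithm or the model. Vapnik's key theorem [21] equates one-sided uniform convergence with consistency of ERM on the subclasses obtained by deleting low-risk hypotheses. The idea of passing to subclasses goes back to this result, which concerns ERM under a fixed distribution. The lower bounds of [18] also concern ERM. Minimax lower bounds are available for subgaussian regression classes [16] and for classification under noise conditions [24]. For linear optimization with Gaussian noise, the minimax regret is of the order of the Gaussian width [22, Proposition 2.1]. Theorem 2 applies to all algorithms, all bounded losses and nonconstant error functions, with no logarithmic loss.

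In the general setting of learning, learnability implies neither uniform convergence nor the success of ERM [7, 19]. Our result shows that whenever ERM fails by more than $O(\log(1/\delta)/n)$, there is a subclass on which every algorithm selecting from that subclass fails by a comparable amount.

Adaptation at fast rates is usually proved under a margin or Bernstein condition [1, 20]. Doubly logarithmic costs of adaptation appear in stochastic convex optimization [8, 15]. Theorem 3 uses hold-out selection, as does [15], but derives the variance condition it needs from learnability alone.

## 3 Preliminaries

Let $\mathcal H$ be a hypothesis class, $\mathcal Z$ a data domain, and $l:\mathcal Z\times\mathcal H\to[0,1]$ a loss known to the learner. We take $\mathcal H$ finite, and no constant depends on its size.¹ The learner receives $n$ i.i.d. points from an unknown distribution $P$. The risk is $R(h)=\mathbb E_P[l(z,h)]$, and we write $Pg$ for $\mathbb E_P[g]$. Fix $0<\delta<\frac14$ and let
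$$\Lambda\triangleq\log\frac1\delta>1,\qquad \tau\triangleq\frac\Lambda n,\qquad \kappa\triangleq1+\frac{\log\log(3n)}{\Lambda}.$$
Unless stated otherwise, $C$, $c$ and the constants in $O(\cdot)$ are universal.

An *error function* is a vector $\epsilon\in[0,\infty)^{\mathcal H}$. It may depend on the side information in any way. A *pool* is a nonempty set $\mathcal C\subseteq\mathcal H$. A possibly randomized algorithm with output $\hat h\in\mathcal C$ *achieves $\epsilon$ on $\mathcal C$* if
$$\mathbb P\big[R(\hat h)\le R(h)+\epsilon_h\big]\ge1-\delta\tag{1}$$
for every $P$ and every $h\in\mathcal C$. This is the usual oracle inequality. The algorithm *weakly achieves* $\epsilon$ if (1) holds whenever $h$ minimizes $R$ over $\mathcal C$. The latter is the notion used in [23]. The two notions agree for constant error functions.

We call $\epsilon$ *regular* if $\epsilon_h+\epsilon_{h'}\ge\tau$ for all $h\ne h'$. This allows one hypothesis to have error zero. Adding $\tau/2$ makes any error function regular.

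Given a reference hypothesis $h_0$, we write
$$g_h(z)\triangleq l(z,h)-l(z,h_0),\qquad w_h\triangleq\epsilon_h+\epsilon_{h_0}.$$
Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. We call $\epsilon$ an *envelope* for $l$ if, for every $h_0\in\mathcal H$ and every $z_1,\dots,z_n\in\mathcal Z$,
$$\mathbb P_\sigma\left[\exists h:\ \Big|\frac1n\sum_{i=1}^n\sigma_ig_h(z_i)\Big|>\frac1{50}\left(\Big|\frac1n\sum_{i=1}^ng_h(z_i)\Big|+w_h\right)\right]\le\frac\delta4.\tag{2}$$
This condition involves neither an algorithm nor a data distribution.

¹ For countable $\mathcal H$, Theorem 2 follows by exhausting $\mathcal H$ with finite sets. The proof of Theorem 1 applies whenever the minimum in Algorithm 1 is attained.

## 4 Main Results

The characterization consists of the following two theorems.

**Theorem 1 (Algorithmic Upper Bound).** *If a regular error function $\epsilon$ is an envelope, then ERM with regularizer $\epsilon$ achieves $2\epsilon$ on every pool.*

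**Theorem 2 (Matching Lower Bound).** *There is a universal constant $C$ such that the following hold for every loss $l$ and every regular error function $\epsilon$.*

*(a) If $\epsilon$ is achievable on every pool, then $C\epsilon$ is an envelope.*

*(b) If $\epsilon$ is weakly achievable on every pool, then $C\sqrt\kappa\,\epsilon$ is an envelope.*

*Remark 1 (Completeness of Regularization).* If a regular $\epsilon$ is achievable on every pool, then ERM with regularizer $C\epsilon$ achieves $2C\epsilon$ on every pool. In particular, let $E$ be the largest minimax error of any pool. Then plain ERM has error $O(E+\tau)$ on every pool.

*Remark 2 (The Generalized Framework).* The open problem of [23] concerns a set $\mathcal L_{\rm sub}$ of admissible losses. Call $\mathcal L_{\rm sub}$ *closed under deletion* if setting the loss of any hypotheses identically to $1$ preserves admissibility. The set of all losses has this property. For such a set, achievability in the sense of [23] is weak achievability on every pool for every $l\in\mathcal L_{\rm sub}$. Indeed, a deleted output can be replaced by any remaining hypothesis without increasing the risk. Now suppose $\delta\le1/\log(3n)$, so that $\kappa\le2$. Then the regular part of the achievable region is, within a constant factor, the set of regular functions that are envelopes for all $l\in\mathcal L_{\rm sub}$.

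*Remark 3 (Localization and Regularity).* The empirical mean on the right side of (2) is needed. For the losses $\mathbb 1[z\le h]$ on the line, error zero is achievable on every pool, while the unlocalized Rademacher average can be of order $n^{-1/2}$. Regularity is needed as well. In the example of [23, Theorem 4], an arbitrarily small constant error is achievable on every pool, while ERM has error $\Omega(1/n)$.

The next theorem, proved in Appendix A, makes no assumption on arbitrary pools. It therefore also covers problems on which ERM fails.

**Theorem 3 (Universal Optimality).** *Let $l$ be any loss and let $\mathcal H_1\subseteq\dots\subseteq\mathcal H_m$ be pools. Suppose that the constant error $e_k$ is achievable on $\mathcal H_k$ with $n$ samples. Then one algorithm with $O(\kappa n)$ samples satisfies, for every $P$ and with probability at least $1-\delta$,*
$$R(\hat h)\le\min_k\Big\{\min_{h\in\mathcal H_k}R(h)+6\max\{e_k,\tau\}\Big\}.$$
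*For fixed $\delta$, some losses require $\Omega(n\log\log n)$ samples, even if $6$ is replaced by any other fixed constant.*

## 5 Algorithmic Upper Bound

We prove Theorem 1 for the following rule.

> **Algorithm 1** Regularization by an error function
>
> 1: Input: data $z_1,\dots,z_n$, loss $l$, pool $\mathcal C$, error function $\epsilon$
>
> 2: **Define** $R_{\rm Emp}(h)=\frac1n\sum_{i=1}^nl(z_i,h)$
>
> 3: **Return** $\hat h\in\operatorname{argmin}_{h\in\mathcal C}\ R_{\rm Emp}(h)+\epsilon_h$

Fix $P$ and $h_0\in\mathcal C$, and let $\theta=1/50$. Below, $h$ ranges over $\mathcal H\setminus\{h_0\}$, so $w_h>0$. Let $P_n$ and $P_n'$ be the empirical measures of the data and of an independent copy. With $D_h=|Pg_h|+w_h$, we claim that
$$\mathbb P\big[\exists h:\ |P_ng_h-Pg_h|>D_h/4\big]\le\delta.\tag{3}$$

First fix $h$. A Rademacher sum $X$ satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality therefore gives $\mathbb P[X^2\ge\mathbb EX^2/2]\ge1/12>\delta/4$. By (2), every sample satisfies
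$$\sqrt{P_ng_h^2/(2n)}\le\theta(|P_ng_h|+w_h).$$
Let $v=\sqrt{Pg_h^2/n}$. Taking $L^2$ norms over the sample gives $v/\sqrt2\le\theta(D_h+v)$, so $\sqrt2v\le D_h/20$. By Chebyshev's inequality,
$$\mathbb P\big[|P_n'g_h-Pg_h|\le D_h/20\big]\ge1/2.\tag{4}$$

Next define
$$A_h=\tfrac12(P_n+P_n')g_h,\qquad B_h=\tfrac12(P_n-P_n')g_h,\qquad\Delta=\max_h\frac{|B_h|}{|A_h|+w_h}.$$
Condition on the unordered pairs $\{z_i,z_i'\}$, which determine every $A_h$. Choose the ordering $(a_i,b_i)$ of these pairs that minimizes $\Delta$, and call the minimum $\Delta_0$. Under the actual, uniformly random ordering, $B_h=\frac1{2n}\sum_i\sigma_i(g_h(a_i)-g_h(b_i))$. Apply (2) to $(a_i)$ and to $(b_i)$. With probability at least $1-\delta/2$, we obtain $\Delta\le\theta(1+\Delta_0)$. This event is nonempty, so $\Delta_0\le\theta(1+\Delta_0)$ and $\Delta_0\le1/49$. Hence
$$\mathbb P[\Delta>1/49]\le\delta/2.$$

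Suppose that $x=|P_ng_h-Pg_h|>D_h/4$ for some $h$, and that the event in (4) holds for this $h$. Then $|B_h|\ge0.4x$ and $|A_h|+w_h\le4.6x$, so $\Delta>1/49$. The probability in (3) is thus at most $2\,\mathbb P[\Delta>1/49]$, which proves (3).

Finally, Algorithm 1 ensures $P_ng_{\hat h}\le\epsilon_{h_0}-\epsilon_{\hat h}$. If $Pg_{\hat h}>0$, then outside the event in (3),
$$\tfrac34Pg_{\hat h}\le\epsilon_{h_0}-\epsilon_{\hat h}+\tfrac14w_{\hat h}\le\tfrac54\epsilon_{h_0}.$$
Thus $R(\hat h)\le R(h_0)+2\epsilon_{h_0}$, which proves Theorem 1.

## 6 Matching Lower Bound

Throughout this section, $\epsilon$ is regular and weakly achievable on every pool. The stronger assumption of part (a) enters only in Lemma 5.

We will group hypotheses into dyadic levels according to $w_h$. A union bound over the levels would lose a factor depending on $n$. Instead, we treat one level at a time, then treat sets with one hypothesis per level, and then show that these two cases control the whole class.

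For a finite nonempty set $U$ of vectors of Euclidean norm at most $b$, let
$$X(U)=\max_{u\in U}\langle\sigma,u\rangle,\qquad r(U)=\mathbb EX(U),\qquad\bar r(U)=r(U\cup-U)\le2r(U)+b.$$
We use three standard facts [6]. Multiplying the $\sigma_i$ by fixed numbers in $[-1,1]$ does not increase $r(U)$ (contraction). Moreover,
$$\operatorname{Var}X(U)\le2b^2,\qquad\mathbb P[X(U)>r(U)+t]\le e^{-t^2/(8b^2)}.\tag{5}$$
For $N$ such sets, the tail bound implies
$$\mathbb E\max_{j\le N}\big(X(U_j)-r(U_j)\big)\le Cb\sqrt{\log(2N)}.\tag{6}$$

Our hard distributions reweight a fixed sample by random signs, in the manner of Assouad's method. The first lemma says that the data reveal no more than a small random subset of these signs. Fix $q=10^{-4}$ and $\gamma=10^{-6}$. Let $I$ contain each index independently with probability $q$, independently of $\sigma$. Let $\sigma_I$ equal $\sigma$ on $I$ and zero elsewhere.

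**Lemma 1.** *Let $z_1,\dots,z_m\in\mathcal Z$ have weights $p_i\ge\frac12$ with $\frac n2\le\sum_ip_i\le\frac{3n}2$, and let $0<\beta\le2\gamma\min_i\sqrt{p_i}$. Let $P_\sigma$ draw $z_i$ with probability $(p_i-\beta\sigma_i)/S_\sigma$, where*
$$S_\sigma=\sum_i(p_i-\beta\sigma_i)\in[n/4,2n].$$
*Suppose that an algorithm with $n$ samples meets a requirement with probability at least $3/4$ under each $P_\sigma$. Then some output $\tilde h$, computed from $\sigma_I$ and independent randomness, meets it with probability at least $0.74$.*

*Proof.* Given $\sigma$, draw independent Poisson counts with means $40(p_i-\beta\sigma_i)$. Their sum has mean at least $10n$, so it is at least $n$ with probability at least $0.99$. In that case, order the corresponding points randomly and run the algorithm on the first $n$. These are i.i.d. from $P_\sigma$. Otherwise return any member of the pool.

Poisson laws with means $\lambda,\lambda'$ are within total variation distance $|\sqrt\lambda-\sqrt{\lambda'}|$. The two possible laws of count $i$ are therefore within distance $13\beta/\sqrt{p_i}\le q$. So they can be written as $(1-q)\nu_i+q\nu_i^{\pm}$. Draw count $i$ from $\nu_i^{\sigma_i}$ if $i\in I$, and from $\nu_i$ otherwise. □

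If $\tilde u$ is a vector of norm at most $b$ determined by $\tilde h$, then the unrevealed signs are conditionally independent of it. Hence
$$\mathbb E|\langle\sigma-\sigma_I,\tilde u\rangle|\le b.\tag{7}$$

### 6.1 The two-hypothesis case

**Lemma 2.** *Suppose that a constant error $s\ge\tau/2$ is achievable on a pool $\mathcal C$. For any $P$, let $d(h)=R(h)-\min_{\mathcal C}R$. Then for $h,h'\in\mathcal C$ and $g=l(\cdot,h)-l(\cdot,h')$,*
$$\sqrt{\tau\operatorname{Var}_Pg}\le5\big(d(h)+d(h')+2s\big).$$

*Proof.* Let $v=\operatorname{Var}_Pg$. The claim is immediate if $v\le\tau$. Otherwise let $t=\frac15\sqrt{\tau/v}$ and $dP_\pm=(1\pm t(g-Pg))\,dP$. Both densities are at least $3/5$, so
$$n\,\mathrm{KL}(P_+\|P_-)\le n\,\chi^2(P_+\|P_-)\le\tfrac{20}3nt^2v=\tfrac4{15}\Lambda.$$
A test with both error probabilities at most $\delta$ requires divergence at least $(1-2\delta)\log\frac{1-\delta}\delta>\Lambda/3$. The algorithm would give such a test if the sets of $s$-optimal hypotheses under $P_+$ and $P_-$ were disjoint. So some $\bar h\in\mathcal C$ lies in both sets, and
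$$2\min_{\mathcal C}R\le R_+(\bar h)+R_-(\bar h)\le R_+(h')+R_-(h)+2s=R(h)+R(h')-tv+2s.$$
Since $tv=\sqrt{\tau v}/5$, the claim follows. □

We use the following consequence. If $\epsilon_h,\epsilon_{h'}\le s$, then every finitely supported distribution $Q$ satisfies
$$Qg^2\le100s^2/\tau+|Qg|.\tag{8}$$
If $g$ has one sign on the support, this follows from $g^2\le|g|$. Otherwise let $-a_1<0<a_2$ be its extreme values there. A distribution on these two values with mean zero has variance $a_1a_2$. Lemma 2 for the pool $\{h,h'\}$ gives $a_1a_2\le100s^2/\tau$. Now integrate $g^2\le a_1a_2+(a_2-a_1)g$.

### 6.2 The single-level case

Fix $s\ge\tau$. Call a pool *tied* on $z_1,\dots,z_m$ if all its members have $\epsilon_h\le s$ and their average losses on these points lie in an interval of length $s$. Let
$$\psi(m)=\sup\ \mathbb E\max_{h\in\mathcal C}\sum_{i=1}^m\sigma_il(z_i,h),$$
where the supremum is over samples of size $m$ and pools tied on them.

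**Lemma 3.** $\psi(n)\le Cns$.

The difficulty is that a small random part of a sample may carry almost all of its Rademacher average. In that case the revealed signs are all that the learner needs. We avoid this by choosing an extremal sample size.

*Proof.* Choose $m\in\{1,\dots,n\}$ maximizing $\psi(m)m^{-1/4}$, and let $\phi=\psi(m)/(s\sqrt{mn})$. Then
$$\psi(n)/(ns)\le\phi\,(m/n)^{1/4}.$$
We may assume that the left side exceeds $1$, so $n/m\le\phi^4$. It suffices to bound $\phi$ by a constant.

Choose a sample and a tied pool $\mathcal C$ that attain $0.99\psi(m)$. Fix $h_0\in\mathcal C$, and let $U$ consist of the vectors $u_h=(g_h(z_i))_{i\le m}/(s\sqrt{mn})$ for $h\in\mathcal C$. Then $0\in U$ and $0.99\phi\le r(U)\le\phi$. By (8) and the tie condition,
$$\|u_h\|_2^2\le101,\qquad|\langle\mathbf 1,u_h\rangle|\le\sqrt{m/n}.$$

We first bound the contribution of the revealed signs. Let $Y=\max_{u\in U}|\langle\mathbf 1_I,u\rangle|$. Symmetrization and contraction give $\mathbb EY\le1+\bar r(U)\le1+2\phi$. For nonempty $I$, the averages of the $g_h$ over $I$ have absolute value at most $sY\sqrt{mn}/|I|$. Thus $\mathcal C$ splits into at most
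$$N=(1+2Y)\,\phi^2\,m/\max\{|I|,1\}$$
pools tied on $(z_i)_{i\in I}$. By the choice of $m$, we have $\psi(|I|)\le\psi(m)(|I|/m)^{1/4}$. So (6) gives
$$\mathbb E_\sigma\max_{u\in U}\langle\sigma_I,u\rangle\le\phi\,(|I|/m)^{1/4}+C\sqrt{\log(2N)},$$
which also holds for empty $I$. Since $\mathbb E[m/\max\{|I|,1\}]\le2/q$, Jensen's inequality yields
$$\mathbb E\max_{u\in U}\langle\sigma_I,u\rangle\le0.1\phi+C\sqrt{\log(2\phi)}.\tag{9}$$

Now apply Lemma 1 to the algorithm for $\mathcal C$, with $p_i=n/m$ and $\beta=\gamma\sqrt{n/m}$. Under $P_\sigma$,
$$R(h)-R(h_0)=\frac{ns}{S_\sigma}\Big(\sqrt{n/m}\,\langle\mathbf 1,u_h\rangle-\gamma\langle\sigma,u_h\rangle\Big).$$
The first term in parentheses lies in $[-1,1]$. So an output with excess risk at most $s$ has $\langle\sigma,\tilde u\rangle\ge X(U)-4/\gamma$, where $\tilde u=u_{\tilde h}$.

If $\phi$ is large, (5) gives $X(U)\ge0.9\phi$ with probability at least $0.99$. Then $\langle\sigma,\tilde u\rangle\ge0.8\phi$ with probability at least $0.73$. Together with (7) and (9), this gives
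$$0.58\phi\le\mathbb E\langle\sigma,\tilde u\rangle_+\le0.1\phi+C\sqrt{\log(2\phi)}+\sqrt{101}.$$
Hence $\phi$ is bounded by a constant. □

### 6.3 The case of one hypothesis per level

From now on, fix $h_0$ and $z_1,\dots,z_n$ as in (2). For $h\ne h_0$, redefine
$$u_h=\big(g_h(z_i)\big)_{i\le n}\big/(nw_h).$$
We say that $h$ has *level* $j\ge1$ if $2^{j-1}\tau\le w_h<2^j\tau$. By (8), a hypothesis of level $j$ satisfies
$$\|u_h\|_\infty\le2^{1-j},\qquad\|u_h\|_2^2\le\big(100+2^{1-j}|\langle\mathbf 1,u_h\rangle|\big)/\Lambda.\tag{10}$$
For $k\ge1$, let $U(k)$ be the family of vectors $u_h$ with $|\langle\mathbf 1,u_h\rangle|\le k$. Their norms are at most $b=\sqrt{101k}$. Call a family *thin* if it has at most one member of each level.

The decay of the coordinates in (10) makes thin families behave as if the multipliers were Gaussian. Let $G(U)=\mathbb E\max_{u\in U}\langle\xi,u\rangle$, where $\xi$ is a standard Gaussian vector. The following lemma is proved in Appendix B.

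**Lemma 4.** *Let $U\subseteq U(k)$ be thin. If $x_1,\dots,x_n$ are i.i.d. with mean zero, variance $\nu^2$ and $\mathbb E|x_i|^3=\mu_3$, then*
$$\mathbb E\Big|\max_{u\in U}\langle x,u\rangle-\nu G(U)\Big|\le\nu b+C(\mu_3b^2)^{1/3}.$$

**Lemma 5.** *If $\epsilon$ is achievable on every pool, then every thin $U\subseteq U(k)$ satisfies $r(U)\le C\sqrt{k\log(2k)}$.*

The plan is to reweight the sample so that a rich subfamily becomes slightly worse than $h_0$. A hidden perturbation then makes one of its members much better than $h_0$. The learner is unable to find any member that beats $h_0$.

*Proof.* Let $G=G(U)$. Lemma 4 gives $r(U)=G+O(b)$. It suffices to reach a contradiction when $\eta=b\sqrt{\log(2k)}/G$ is smaller than a suitable constant. Let $D=\gamma G/10$. For small $\eta$, we have $D>2$ and $G\ge b$.

*Step 1: a reweighting direction.* Split $U$ according to the sign of $D-\langle\mathbf 1,u\rangle$. By (6) and Lemma 4, one part $V$ has $G(V)=G-O(b)$. Choose $\omega\in\{\pm1\}$ with $\omega(D-\langle\mathbf 1,u\rangle)\ge0$ on $V$.

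Let $B=20(1+k/G)\le4b$. Let the $x_i$ be independent, equal to $B^2$ with probability $1/(1+B^2)$ and to $-1$ otherwise. They have mean zero, variance $B^2$ and third absolute moment at most $B^4$. Apply Lemma 4 to $V$, first with multipliers $\omega x_i$ and then with $\omega x_i+B\sigma_i$. The standard deviations are $B$ and $\sqrt2B$, and both errors are $O(Bb)=O(\eta BG)$. Also, Markov's inequality for $\sum_i(x_i+1)$ gives $\mathbb P[\sum_ix_i>n]\le1/2$. We can therefore fix $x$ with $\sum_ix_i\le n$ and
$$\max_{u\in V}\langle\omega x,u\rangle\le1.05BG,\qquad\mathbb E_\sigma\max_{u\in V}\langle\omega x+B\sigma,u\rangle\ge1.4BG.\tag{11}$$

*Step 2: a subfamily that moves together.* Put all $u\in V$ with $\langle\omega x,u\rangle\le0$ into one cell. Partition the rest into cells on which each of $\langle\mathbf 1,u\rangle$ and $\langle x,u\rangle$ varies by at most $D/4$. This takes $O(B^2)=O(k)$ cells. By (6) and (11), some cell $W$, with $a=\max_{u\in W}\langle\omega x,u\rangle$, satisfies
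$$a+Br(W)\ge1.4BG-O(\eta BG)\ge1.35BG.$$
Since $a\le1.05BG$ and $r(W)\le r(U)\le1.05G$, we get
$$a\ge0.3BG,\qquad r(W)\ge0.3G.$$
In particular, $W$ is not the first cell. Let $u^*\in W$ attain $a$, and set
$$t=\frac{D-\langle\mathbf 1,u^*\rangle}{\langle x,u^*\rangle},\qquad p=\mathbf 1+tx.$$
Then $0\le t\le(G+k)/(0.3BG)=1/6$. Hence $p_i\ge5/6$ and $\sum_ip_i\le7n/6$. Since $\langle p,u^*\rangle=D$, we also have
$$\tfrac23D\le\langle p,u\rangle\le\tfrac43D\qquad\text{for all }u\in W.$$

*Step 3: the hard distribution.* Apply Lemma 1, with these weights and $\beta=\gamma$, to the pool corresponding to $W$. Under $P_\sigma$,
$$R(h)-R(h_0)=\frac{nw_h}{S_\sigma}\langle p-\gamma\sigma,u_h\rangle.$$
By (5), with probability $1-O(\eta)$ some $h$ in the pool has $\langle\sigma,u_h\rangle\ge G/4$. For this $h$, we have $\langle p-\gamma\sigma,u_h\rangle<-D$, and so
$$R(h)+\epsilon_h\le R(h_0)-w_hD/2+w_h<R(h_0).$$
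On this event, a successful output has $R(\tilde h)<R(h_0)$. This requires $\langle\sigma,\tilde u\rangle>2D/(3\gamma)=G/15$.

On the other hand, Lemma 4 with multipliers $\sigma_I$, together with (7), gives
$$\mathbb E\big(\langle\sigma,\tilde u\rangle-\sqrt q\,G\big)_+=O(b).$$
As $\sqrt q=0.01$, the probability of success is $O(\eta)$. This contradicts Lemma 1. □

### 6.4 Proof for general error functions

The last lemma combines the two cases with no dependence on the number of levels.

**Lemma 6.** *For finite nonempty sets $U_1,\dots,U_K\subset\mathbb R^n$,*
$$r\Big(\bigcup_jU_j\Big)\le3\max_j\bar r(U_j)+2\max_{u_1\in U_1,\dots,u_K\in U_K}r(\{u_1,\dots,u_K\}).$$

*Proof.* Let $\sigma'$ be an independent copy of $\sigma$. Let $J=J(\sigma)$ maximize $X(U_j)$, and let $\Delta=\max_{u\in U_J}|\langle\sigma',u\rangle|$. By independence, $\mathbb E\Delta\le\max_j\bar r(U_j)$.

For each $j$, choose $\hat u_j\in U_j$ maximizing $\langle\sigma+\sigma',u\rangle$, as a function of $\sigma+\sigma'$. Then
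$$X(U_J)\le\langle\sigma+\sigma',\hat u_J\rangle+\Delta\le\max_j\langle\sigma-\sigma',\hat u_j\rangle+3\Delta.$$
Condition on $\sigma+\sigma'$. The $\hat u_j$ are now fixed. The vector $(\sigma-\sigma')/2$ has independent uniform signs on a fixed set of coordinates and is zero elsewhere. Contraction completes the proof. □

We now prove that $M\epsilon$ is an envelope for a suitable $M\ge50$. A hypothesis with $w_h\ge1$ cannot violate the corresponding inequality (2), so we discard these hypotheses. The remaining levels are at most $K=1+\log_2n$. Empty families are omitted below.

Let $U_j(k)$ be the part of $U(k)$ at level $j$, and let $s=2^j\tau$. Its hypotheses split into at most $\lceil2k\rceil$ pools that are tied at scale $s$. Each $u_h$ equals $(g_h(z_i))_i/(ns)$ times a factor in $[1,2]$. Lemma 3 and (6) give
$$\bar r(U_j(k))\le C\sqrt{k\log(2k)}.$$

In case (a), thin families are bounded by Lemma 5. In case (b), we use Hoeffding's inequality, a union bound and (10). For a thin family with $u_j$ at level $j$, they give
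$$r(\{u_j\}_j)\le C\max_j\|u_j\|_2\sqrt{\log(2j)}\le C\Big(\sqrt{\log(2K)/\Lambda}+\sqrt k\Big)=O(\sqrt\kappa+\sqrt k).$$
Let $\alpha=1$ in case (a) and $\alpha=\sqrt\kappa$ in case (b). Lemma 6 shows that
$$\bar r(U(k))\le C\big(\sqrt{k\log(2k)}+\alpha\big)\qquad\text{for all }k\ge1.$$

Let $T$ consist of the vectors $u_h/(|\langle\mathbf 1,u_h\rangle|+M)$. Splitting dyadically by $|\langle\mathbf 1,u_h\rangle|$, we obtain
$$\bar r(T)\le\sum_{i\ge0}\frac{\bar r(U(2^iM))}{2^{i-1}M}\le C\left(\sqrt{\frac{\log(2M)}M}+\frac\alpha M\right).$$
Take $M$ to be a large constant multiple of $\alpha$, so that $\bar r(T)\le1/100$. By (10), every vector in $T$ has squared norm at most $100/(\Lambda M)$. Applying (5) to $T\cup-T$ gives
$$\mathbb P\Big[\max_{u\in T}|\langle\sigma,u\rangle|>\frac1{50}\Big]\le e^{-c\Lambda M}\le\delta^2\le\frac\delta4.$$
This is (2) for $M\epsilon$, and Theorem 2 is proved.

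## 7 Discussion

We have shown that local Rademacher inequalities describe exactly the regular error functions that are achievable on all pools, up to a constant factor. We have not optimized this factor, and the one given by the proof is large. Two regimes remain unsettled. For weak achievability with $\delta>1/\log(3n)$, our bounds differ by $\sqrt\kappa=O(\sqrt{\log\log n})$. For error functions that are not regular, they differ by an additive $O(\tau)$.

We close by showing that some condition such as closure under deletion is needed. Without one, the achievable region of [23] can take any prescribed shape at the scale $n^{-1/2}$. For large $n$, this is far above $\tau$.

**Theorem 4.** *Let $m\ge2$, $\delta\le1/(2m^2)$ and $\rho=1/(16m\sqrt n)$. For every finite nonempty $F\subset[0,1]^m$, there are a loss and a finite class $\mathcal H\supseteq\{h_1,\dots,h_m\}$ with the following property. For $v\in[0,1)^m$, the error function equal to $\rho v_i$ at $h_i$ and to $1$ elsewhere is weakly achievable on $\mathcal H$ if and only if $v\ge a$ coordinatewise for some $a\in F$.*

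*Proof.* Let $\mathcal Z=\{\pm1\}^m$. Under $P_i$, let the coordinates be independent, with mean $\mu=1/(2\sqrt n)$ in coordinate $i$ and mean zero elsewhere. Associate with $a\in[0,2]^m$ the loss $\frac12+\frac1{8m}\langle a,z\rangle$. Its risk under $P_i$ is $\frac12+\rho a_i$.

The class contains $F$ and the vectors $h_i$ with entry $0$ in coordinate $i$ and $2$ elsewhere. For each $i$ and each $z'\in\mathcal Z$, it also contains two copies of $h_i$ with losses
$$l(z,h_i)\pm\rho\big(\mathbb 1[z=z']-P_i(z')\big).$$
Under $P_j$ with $j\ne i$, both $h_i$ and its copies have risk at least $\frac12+\rho$. So $h_i$ is optimal under $P_i$, with risk $\frac12$. Under any other distribution, one of its copies is strictly better. Thus the only requirement is that, for each $i$, the output have risk at most $\frac12+\rho v_i$ under $P_i$ with probability $1-\delta$.

If $v\ge a\in F$, always returning $a$ meets this requirement. Conversely, let $P_0$ be uniform on $\mathcal Z$. The likelihood ratio $dP_0^n/dP_i^n$ has second moment $(1-\mu^2)^{-n}\le4/3$ under $P_i^n$. Run a successful algorithm on data from $P_0$. By Cauchy–Schwarz, its output violates the $i$-th risk bound with probability at most $\sqrt{4\delta/3}<1/m$. So some hypothesis satisfies all $m$ bounds. Since $m\ge2$ and every $v_i<1$, this hypothesis is some $a\in F$, and $a\le v$. □

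## A Proof of Theorem 3

*Upper bound.* We may assume $e_k\le1$. For $0\le j\le\lceil\log_2n\rceil$, let $s_j=2^j\tau$, and let $\mathcal C_j$ be the largest $\mathcal H_k$ with $e_k\le s_j$. Omit $j$ if there is no such $k$. The pools $\mathcal C_j$ are nested. Let $d_j(h)=R(h)-\min_{\mathcal C_j}R$.

Draw $T=\lceil C\kappa\rceil$ batches of $n$ points, and run the algorithm for each $\mathcal C_j$ on each batch. Call its outputs the candidates of index $j$. With probability at least $1-(2+\log_2n)\delta^T\ge1-\delta/2$, every index has a candidate $c_j$ with $d_j(c_j)\le s_j$.

Compute empirical risks on $N=\lceil C'\kappa n\rceil$ fresh points. Return a candidate minimizing $R_{\rm Emp}+s_j$, where $j$ is its index.

Take two candidates $h,h'$ whose larger index is $j$, and let $E=d_j(h)+d_j(h')+s_j\ge\tau$. Both lie in $\mathcal C_j$. By Lemma 2, their loss difference has variance at most $100E^2/\tau$. By Bernstein's inequality, its empirical mean is within $E/10$ of its expectation, except with probability $2e^{-cN\tau}$. There are $O(T^2\log^2(3n))$ pairs, and $N\tau\ge C'\kappa\Lambda$. For large $C'$, all these estimates therefore hold with probability at least $1-\delta/2$.

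Suppose that both events hold, and let the output $\hat h$ have index $i$. For $j\ge i$, comparison with $c_j$ gives
$$d_j(\hat h)\le s_j+(s_j-s_i)+\tfrac1{10}\big(d_j(\hat h)+2s_j\big).$$
Thus $d_j(\hat h)\le3s_j$ and $d_i(\hat h)\le\frac43s_i$.

For $j<i$, suppose that $R(c_j)<R(\hat h)$. Then $d_i(c_j)\le\frac43s_i$ as well, and
$$R_{\rm Emp}(c_j)-R_{\rm Emp}(\hat h)\le\tfrac{11}{30}s_i<s_i-s_j.$$
This contradicts the choice of $\hat h$. Hence $d_j(\hat h)\le3s_j$ for every $j$. Each $\mathcal H_k$ lies in some $\mathcal C_j$ with $s_j\le2\max\{e_k,\tau\}$, which proves the bound.

*Lower bound.* Replace $6$ by a fixed constant $A$, and let $n$ be large. Let $m=\lfloor\frac12\log_2n\rfloor$, $\mathcal Z=\{\pm1\}^m$ and $a_k=2^k/\sqrt n$. Define $l(z,h_k)=(1+a_kz_k)/2$ and $\mathcal H_k=\{h_1,\dots,h_k\}$.

ERM on $\mathcal H_k$ has expected excess risk at most $\sum_{i\le k}a_i/\sqrt n\le2a_k/\sqrt n$. By Markov's inequality, it achieves $e_k=2a_k/(\delta\sqrt n)\ge\tau$.

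Under $P_k$, let the coordinates be independent, with mean $-\mu=-5A/(\delta\sqrt n)$ in coordinate $k$ and mean zero elsewhere. Every hypothesis other than $h_k$ has excess risk $a_k\mu/2>Ae_k$. So the learner must identify $k$ with probability $1-\delta$. Each $P_k$ has divergence at most $\mu^2$ from the uniform law. With $N$ samples, Fano's inequality gives $N\mu^2\ge\frac34\log m-\log2$. Hence $N=\Omega(n\log\log n)$, with a constant depending on $A$ and $\delta$. □

## B Proof of Lemma 4

We use Lindeberg's replacement method (see [9]), with less smoothing at higher levels. Write $U=\{u_j\}$, where $u_j$ has level $j$. Let $a^{(i)}=(u_{j,i})_j$ and
$$F(y)=\Big|\max_jy_j-\nu G(U)\Big|.$$
The function $F$ is $1$-Lipschitz in the Euclidean norm, and we need to bound $\mathbb EF(\sum_ix_ia^{(i)})$. For the multipliers $\nu\xi_i$, the Gaussian Poincaré inequality bounds this expectation by $\nu b$.

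Let $\zeta_j\sim N(0,j^{-2})$ be independent, so that $\mathbb E\|\zeta\|_2^2\le2$. For $\rho>0$, let $F_\rho(y)=\mathbb EF(y+\rho\zeta)$. Then $|F-F_\rho|\le2\rho$.

For a direction $a\ne0$, let $\|a\|_*^2=\sum_jj^2a_j^2$. The variable $\xi_0=\sum_jj^2a_j\zeta_j/\|a\|_*$ is standard normal. Differentiating the Gaussian density gives
$$\partial_a^3F_\rho(y)=\frac{\|a\|_*^3}{\rho^3}\,\mathbb E\big[(F(y+\rho\zeta)-F(y))(\xi_0^3-3\xi_0)\big].$$
By Cauchy–Schwarz, its absolute value is at most $4\|a\|_*^3/\rho^2$.

Since $\|a\|_*^2\le2\max_j(j^2|a_j|)^2$, we have $\|a\|_*^3\le3\sum_jj^6|a_j|^3$. By (10),
$$\sum_i\|a^{(i)}\|_*^3\le3\sum_jj^6\|u_j\|_\infty\|u_j\|_2^2\le3b^2\sum_{j\ge1}j^62^{1-j}=O(b^2).$$

Replace $x_i$ by $\nu\xi_i$ one index at a time. The first two moments agree, and $\nu^3\le\mu_3$. By Taylor's theorem, the expectation of $F_\rho$ changes by $O(\mu_3b^2/\rho^2)$ in total. Therefore
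$$\mathbb EF\Big(\sum_ix_ia^{(i)}\Big)\le\nu b+4\rho+C\mu_3b^2/\rho^2.$$
Choosing $\rho=(\mu_3b^2)^{1/3}$ proves the lemma. □
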